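\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\PMaC}{\ensuremath{\mathrm{PMaC}}}
\newcommand{\DMaC}{\ensuremath{\mathrm{DMaC}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{Simultaneous Termination of Max-Consensus over Lossy Directed
Networks:\\ Exact Stopping Time and Minimal Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study max-consensus with simultaneous termination in strongly connected
digraphs whose links drop packets and have error-free narrowband feedback
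channels. Nodes are anonymous, share a clock, and know a bound $D'$ on the
diameter $D$. Let $K$ be the first time at which flooding has carried the
maximum across every link. We give a deterministic algorithm that, for every
loss pattern, stops all nodes with the exact maximum at time $K+D'$ using two
feedback bits per link and step, and by time $K+D'+6$ using one bit. When
$D'\ge 2D+1$, we prove that no error-free anonymous algorithm stops before
$K+D'-2D$, on any network and loss pattern, for generic real initial states.
With $m$ links and independent drops of probability at most $q$, the expected
time is $O(D'+(D+\log m)/(1-q))$, whereas that of the \DMaC{} algorithm of
Rikos et al.\ can be exponential in $m$. Finally, allowing large data packets
and longer running times, we show that the problem is solvable exactly when
the links with error-free feedback contain a spanning tree directed towards
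its root.
\end{abstract}

\section{Introduction}

Agreement on the largest of a set of locally held values is a basic operation
in networked control. It is used to elect leaders, to synchronize clocks, to
raise alarms in sensor networks, and to decide when other iterative algorithms
should stop. The \emph{max-consensus} iteration, in which each node keeps the
largest value it has seen, tolerates packet drops without modification. The
difficulty is to end it. A node whose state no longer changes cannot tell
whether the maximum has arrived or is being held up on a lossy link. If the
result is to start a joint action, the nodes must moreover end at the same
time step.

\subsection{Related Work}

Convergence of max-consensus over reliable links was analyzed in
\cite{cortes,nejad}. Randomized gossip was treated in \cite{iutzeler} and
transmission delays in \cite{giannini}. For Bernoulli drops, the expected
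convergence time was studied in \cite{golfar}. The recent work \cite{stich}
computes the distribution of this time on trees and bounds it on other
undirected graphs. These analyses of lossy networks concern the time at which
the states become correct, which the nodes themselves do not observe.

Stopping rules form a second line of work. In \cite{ssp}, each node keeps a
counter equal to one plus the least counter in its neighborhood and compares
it with a diameter bound. A version that restarts when a node's label changes
was used in \cite{metivier}. Related rules were developed for consensus in
\cite{xie}, for bounded delays in \cite{prakash}, and for simultaneous
termination of distributed optimization in \cite{alkhraijah}.

The obstacles to simultaneous action are classical. It is impossible when
every message may be lost \cite{gray,halpern}, and anonymous nodes cannot
distinguish a network from its covers \cite{angluin}. Simultaneous consensus
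protocols that are optimal in every run are known for crash faults
\cite{dwork} and for connected dynamic networks \cite{kuhn}, using identifiers
and long messages. Solvability of consensus without simultaneity under
oblivious message adversaries was characterized in \cite{coulouma}. Recent
work on lossy links minimizes the probability of error within a fixed number
of rounds \cite{knight,fraigniaud}.

The closest work is that of Rikos, Hu, Charalambous and Johansson
\cite{rikos}, whose model we adopt. Their \DMaC{} algorithm alternates $D'$
steps of max-consensus with $D'$ steps in which a flag is flooded over
error-free one-bit feedback channels. Their Theorem~1 states that, under
independent drops, all nodes eventually stop together with the maximum,
provided that every link has such a channel. We know of no later improvement
of this guarantee.

\subsection{Motivation}

\DMaC{} stops only after a phase in which \emph{all} links deliver a packet.
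Such a phase may be exponentially unlikely in the number of links, and there
are loss patterns in which every link delivers infinitely often but no such
phase occurs. This raises two questions. How early can the nodes stop under a
given loss pattern? Which links really need error-free feedback? The case of
unreliable feedback is left open in \cite{rikos}.

\subsection{Main Contributions}

Let $K$ be the first time at which flooding has carried the maximum across
every link. For strongly connected digraphs of diameter $D\le D'$ we prove the
following.
\begin{itemize}
\item Under the assumptions of \cite{rikos}, our \emph{pulsed max-consensus}
algorithm \PMaC{} stops all nodes together by time $K+D'+6$, for every loss
pattern. Packets carry only the current state, and feedback is one bit per
link and step. With two bits the time is exactly $K+D'$
(Theorem~\ref{th:upper}).
\item For $D'\ge 2D+1$ and generic real initial states, every error-free
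anonymous algorithm needs $K+D'-2D$ steps, on every network and loss pattern.
It may use randomness, arbitrary packets and any finite number of feedback
bits. On directed rings whose length properly divides $D'+1$, it needs exactly
the $K+D'$ steps of the two-bit \PMaC{} or more (Theorem~\ref{th:lower}).
\item Error-free feedback on all links can be replaced by error-free feedback
on a spanning tree directed towards its root, and by nothing less. The
algorithm for this case uses large packets and time exponential in $D'$. The
exponential dependence is unavoidable for anonymous algorithms that cover all
such networks (Theorem~\ref{th:partial}).
\item Under independent drops of probability at most $q$ on $m$ links, the
expected time of \PMaC{} is $O(D'+(D+\log m)/(1-q))$
(Proposition~\ref{pr:random}).
\end{itemize}
The counter in \PMaC{} is that of \cite{ssp,metivier}. Our contribution is to
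send it in unary against the direction of the data, and to tie each count to a
real value that never crosses the feedback channel. The lower bounds combine
the message-erasure argument of \cite{gray,halpern}, the cut-and-paste
argument of \cite{yao}, and the covers of \cite{angluin}.

\textbf{Paper Organization.}
Section~\ref{sec:prelim} fixes the model and Section~\ref{sec:main} describes
the algorithm. Section~\ref{sec:analysis} proves the three theorems.
Section~\ref{sec:app} treats random drops and compares the result with earlier
ones. Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\textbf{Notation.} We write $\ln$ for the natural logarithm and
$\mathrm{E}$ for expectation. The minimum of the empty set is $\infty$. A
\emph{factor} of a binary word is a block of consecutive letters.

\textbf{Communication Network.} The network is a digraph $\cG=(\cV,\cE)$ with
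$n\ge2$ nodes, $m$ links and no self-loops. A link $i\to j$ carries packets
from $i$ to $j$. The in- and out-neighbors of $j$ form the sets $\cN_j^-$ and
$\cN_j^+$. The length of a shortest directed path from $i$ to $j$ is
$\dist(i,j)$, and
\[
D=\max_{i,j}\dist(i,j),\qquad R=\min_j\max_i\dist(i,j)
\]
are the diameter and the radius. Each node knows its own links and tells them
apart by local port numbers. An algorithm is \emph{anonymous} if all nodes run
the same program and know nothing else about the network, apart from the bound
$D'$ introduced below.

\subsection{Packet Dropping Links and Feedback Channels}

Nodes share a clock, and step $k$ runs from time $k$ to time $k+1$. Whatever a
node sends in step $k$, data or feedback, is determined by its memory at time
$k$ and enters the receiver's memory at time $k+1$.

\textbf{Modeling Packet Dropping Links.} We put $w_{ji}[k]=1$ if link $i\to j$
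delivers in step $k$, and $w_{ji}[k]=0$ otherwise. The array $w$ is the
\emph{loss pattern}. It is arbitrary, except in Section~\ref{sec:app}.

\textbf{Modeling Feedback Channels.} As in \cite{rikos}, each link has its own
narrow reverse channel.

\begin{assum}\label{as:fb}
For every link $i\to j$, node $j$ can send node $i$ one bit per step without
loss or error.
\end{assum}

We also consider two bits per step. In the lower bounds, a feedback message
may be any finite string of bits.

\subsection{Node Variables}

Node $j$ stores its state $x_j[k]$ and a counter $c_j$. Each incoming link is
\emph{marked} or unmarked. A mark records that the link has delivered the
current value of $x_j$. Each outgoing link $j\to l$ is \emph{open} or closed
and has a counter $r_{lj}$. The node also remembers the events of its last
five steps.

\subsection{Problem Formulation}

The initial states $x_j[0]$ are real numbers. Let $M$ be their maximum and $S$
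the set of nodes with $x_j[0]=M$. An algorithm is \emph{safe} on a network if
the following holds for all initial states and loss patterns: whenever a node
stops, all nodes stop at that same time and output $M$. A randomized algorithm
draws a symbol from a countable set at each node and time, and must be safe
for every outcome. If drops are independent with probabilities in $(0,1)$,
every finite loss pattern has positive probability, so safety is the same as
erring with probability zero. We seek a safe algorithm that stops as early as
possible.

Our benchmark is plain flooding,
\begin{equation}\label{eq:flood}
x_j[k+1]=\max\bigl(\{x_j[k]\}\cup\{x_i[k]: w_{ji}[k]=1\}\bigr),
\end{equation}
where $i$ ranges over $\cN_j^-$. Let $\tau_j$ be the first time at which
$x_j=M$ under \eqref{eq:flood}. Link $i\to j$ is \emph{saturated} from time
\[
\theta_{ji}=\min\{k+1:\ k\ge\tau_i,\ w_{ji}[k]=1\}
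\]
onwards, and the \emph{saturation time} of the network is
\begin{equation}\label{eq:K}
K=\max_{(i\to j)\in\cE}\theta_{ji}.
\end{equation}
We write $K_c\le K$ for the first time at which the saturated links connect
$\cV$ when their directions are ignored. All these quantities depend only on
$\cG$, $S$ and $w$.

\section{Main Results}\label{sec:main}

We use the remaining two assumptions of \cite{rikos}.

\begin{assum}\label{as:sc}
The digraph $\cG$ is strongly connected.
\end{assum}

\begin{assum}\label{as:diam}
All nodes know the same integer $D'\ge D$.
\end{assum}

\PMaC{} runs \eqref{eq:flood} without pause. Once all its incoming links are
marked, a node starts to send \emph{pulses} to its in-neighbors over the
feedback channels. The pulses sent for the current value are numbered
$0,1,2,\dots$, and pulse $d\ge1$ is sent only after pulse $d-1$ has been
received from every out-neighbor. The node stops when pulse $D'$ is due. If
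its state increases, it starts again.

A pulse carries no value, so a node must not count pulses that refer to an
older value. It therefore keeps each outgoing link closed until the receiver
acknowledges the current value. In the \emph{two-bit mode}, the acknowledgment
has its own bit. In the \emph{one-bit mode}, it is the word $10100$, and a
parity rule prevents pulses from imitating this word.
Algorithm~\ref{alg} gives the details.

\begin{algorithm}[t]
\caption{\PMaC{} at node $j$}\label{alg}
\textbf{Input:} $x_j[0]$ and $D'$.

\textbf{Initialization:} Incoming links are unmarked, outgoing links are
closed, and all counters are $0$.

\textbf{Iteration:} In step $k=0,1,2,\dots$ do the following.
\begin{enumerate}
\item \emph{Pulse.} Set $b_j[k]=1$ if all incoming links are marked and
$r_{lj}\ge c_j$ for all $l\in\cN_j^+$. In the one-bit mode, require also that
all marks have times at most $k-5$ and that $k-c_j$ is even. Otherwise set
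$b_j[k]=0$.

If $b_j[k]=1$ and $c_j=D'$, stop. Otherwise add $b_j[k]$ to $c_j$.

\item \emph{Send.} Broadcast $x_j[k]$. On the feedback channel of each incoming
link, send the following.

\emph{Two bits:} the pair $(a,b_j[k])$, where $a=1$ if the link was marked at
time $k$ and $a=0$ otherwise.

\emph{One bit:} letter $k-\mu+1$ of $10100$, if the link was last marked at a
time $\mu\ge k-4$ (even if that mark has been removed), and $b_j[k]$ otherwise.

\item \emph{Listen.} For each outgoing link $j\to l$, do the following.

\emph{Two bits:} on receiving $(a,b)$, open the link if $a=1$ and
$x_j[k-1]=x_j[k]$. Then, if it is open, add $b$ to $r_{lj}$.

\emph{One bit:} if the link is open, add the received bit to $r_{lj}$.
Otherwise open it if $k\ge5$, $x_j[k-5]=x_j[k]$, and the bits of steps
$k-4,\dots,k$ spell $10100$.

\item \emph{Update.} Apply \eqref{eq:flood}. If the state increased, remove all
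marks, close all outgoing links and reset all counters. Then mark, with time
$k+1$, each unmarked incoming link that delivered the value $x_j[k+1]$ in this
step.
\end{enumerate}
\textbf{Output:} the state $x_j$ at the time of stopping.
\end{algorithm}

\begin{example}
Take the ring $1\to2\to3\to1$ with initial states $7,2,4$ and $D'=2$, in the
two-bit mode. Suppose that the only drops are on $2\to3$ in steps $1$ and $2$.
Then $\theta_{21}=1$, $\theta_{32}=4$ and $K=\theta_{13}=5$. The pulses for the
value $7$ are due in the following steps.
\begin{center}
\begin{tabular}{c|ccc}
 & node 1 & node 2 & node 3\\ \hline
pulse 0 & 5 & 1 & 4\\
pulse 1 & 6 & 5 & 6\\
pulse 2 & 7 & 7 & 7
\end{tabular}
\end{center}
The nodes start pulsing at three different times, and all stop at time
$7=K+D'$.
\end{example}

\section{Convergence Analysis}\label{sec:analysis}

We first compute the stopping time of \PMaC{}. We then bound the stopping time
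of other algorithms from below, and finally weaken Assumption~\ref{as:fb}.

\subsection{Exact Termination Time}

\begin{theorem}\label{th:upper}
Let Assumptions~\ref{as:fb}--\ref{as:diam} hold, with two feedback bits in the
two-bit mode. Consider any initial states and any loss pattern. If $K=\infty$,
no node stops under \PMaC{}. If $K<\infty$, all nodes stop with output $M$ at
the same time
\[
k_{\mathrm{terminal}}=
\begin{cases}
K+D' & \text{(two bits)},\\[2pt]
2\bigl\lceil \frac{K+5}{2}\bigr\rceil+D'\le K+D'+6 & \text{(one bit)}.
\end{cases}
\]
In particular, they stop whenever every link delivers infinitely often.
\end{theorem}

\begin{proof}
We analyze the run with the stopping instruction disabled, which agrees with
the true run until the first node stops. A \emph{$y$-pulse} of $j$ is a step
$k$ with $b_j[k]=1$ and $x_j[k]=y$. Part~1 shows that pulses are counted
correctly, Part~2 that no node stops with a wrong value, and Part~3 computes
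the time.

\emph{Part 1.} We claim that if $x_j[k]=y$ and $l\in\cN_j^+$, then at time $k$
the counter $r_{lj}$ equals the number of $y$-pulses of $l$ before step $k$.

Let $t\le k$ be the first time at which $x_j=y$. At time $t$ the link $j\to l$
is closed and $r_{lj}=0$. Since $x_l$ never decreases, $l$ marks this link at
most once for each value. Let $\mu>t$ be the time at which it is marked for
the value $y$, with $\mu=\infty$ if this never happens. All packets sent by $j$
in steps $t,\dots,k-1$ carry $y$. Hence:
\begin{enumerate}
\item[(i)] the link is not marked at any time in $[t+1,k]$ other than $\mu$.
\end{enumerate}
A pulse of $l$ requires a mark on this link for the current value of $x_l$.
With (i), this gives:
\begin{enumerate}
\item[(ii)] $l$ has no $y$-pulse before step $\mu$ (before step $\mu+5$ in the
one-bit mode), and all its pulses in steps $\mu,\dots,k-1$ are $y$-pulses.
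\end{enumerate}

In the two-bit mode, $j$ does not open the link in step $t$. By (i), it opens
the link in step $\mu$ if $\mu<k$, and otherwise leaves it closed up to time
$k$. From step $\mu$ on it counts every pulse of $l$, so the claim follows
from (ii).

In the one-bit mode, pulse number $d$ for a given value occurs in a step
congruent to $d$ modulo $2$. Consecutive pulses for that value are therefore
separated by an even number of zeros, and their indicator word has no factor
$101$. Before the link is first marked, its feedback channel carries zeros.
After each marking, and until the next one, the channel carries $10100$
followed by the indicator of the pulses for the marked value. No pulse is
hidden by the word $10100$, because marks must be five steps old.

By (i), the word heard by $j$ in steps $t+1,\dots,\min(\mu,k)-1$ is thus a
factor of $0100u$ for some word $u$ without the factor $101$. It does not
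contain $10100$. If $\mu<k$, the word $10100$ starts in step $\mu$, and by (i)
it is not interrupted before time $k$. No nonempty proper suffix of $10100$ is
also a prefix of it, so no occurrence starts before step $\mu$ and ends in or
after that step. Node $j$ accepts only occurrences that start in step $t+1$ or
later. It therefore opens the link in step $\mu+4$ if $\mu+4<k$, and otherwise
leaves it closed up to time $k$. From step $\mu+5$ on it counts every pulse of
$l$. Again the claim follows from (ii).

\emph{Part 2.} Suppose that $j$ has a $y$-pulse with number $d\ge1$. By Part~1,
node $j$ and all its out-neighbors have had a $y$-pulse with number $d-1$. By
induction, every node $l$ with $\dist(j,l)\le d$ has had a $y$-pulse, and so
has held the value $y$. For $d=D'$ this includes the nodes of $S$, whose state
is always $M$. Hence pulse number $D'$ can occur only for $y=M$.

\emph{Part 3.} Link $i\to j$ is marked for the value $M$ exactly at time
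$\theta_{ji}$, and that mark is never removed. Put
$\sigma_j=\max_{i\in\cN_j^-}\theta_{ji}$. Let $\rho(s)=s$ in the two-bit mode
and $\rho(s)=2\lceil(s+5)/2\rceil$ in the one-bit mode, with
$\rho(\infty)=\infty$. Let $s_j(d)$ be the step of the $M$-pulse of $j$ with
number $d$. We show by induction on $d$ that
\begin{equation}\label{eq:pulse}
s_j(d)=d+\max\{\rho(\sigma_l):\ \dist(j,l)\le d\}.
\end{equation}
For $d=0$ this is the pulse rule. For $d\ge1$, Part~1 shows that the conditions
for pulse $d$, other than parity, first hold in step
\[
1+\max\{s_l(d-1):\ l\in\cN_j^+\cup\{j\}\}.
\]
By induction this equals the right side of \eqref{eq:pulse}. In the one-bit
mode it is congruent to $d$ modulo $2$ when finite, so the parity rule causes
no delay. This proves \eqref{eq:pulse}.

Since $D'\ge D$ and $\rho$ is nondecreasing, $s_j(D')=D'+\rho(K)$ for every
$j$. Together with Part~2, this proves the formula. If every link delivers
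infinitely often, then $K<\infty$ by strong connectivity.
\end{proof}

\subsection{Lower Bounds}

Here algorithms may be randomized and may use arbitrary packets and memory. We
write $T$ for the stopping time, which may be infinite. For a given algorithm
and network, a statement holds \emph{for generic initial states} if, for each
set $S$ and each choice of the initial states outside $S$, it holds for all
but countably many values of $M$. The exceptional values do not depend on the
loss pattern or on the random symbols.

\begin{theorem}\label{th:lower}
Let $\cG$ be strongly connected, and let every link have an error-free feedback
channel carrying a finite string of bits per step. For generic initial states,
the following hold for every loss pattern and all random symbols.
\begin{enumerate}
\item[(a)] An algorithm that is safe on $\cG$ has $T\ge K_c+R$, even if the
nodes have identifiers and know $\cG$.
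\item[(b)] Let $D'\ge2D+1$. An anonymous algorithm that is safe on all strongly
connected digraphs of diameter at most $D'$ has, on $\cG$,
\[
T\ge K+D'-2D.
\]
\item[(c)] If, in (b), $\cG$ is a directed ring and $n$ is a proper divisor of
$D'+1$, then $T\ge K+D'$.
\end{enumerate}
\end{theorem}

Thus, in the setting of (b), no algorithm gains more than $2D$ steps over the
two-bit \PMaC{}, or $2D+6$ steps over the one-bit \PMaC{}. The condition
$K<\infty$ in Theorem~\ref{th:upper} is then also necessary. Moreover, the
term $D'$ in $K+D'$ cannot be lowered for any value of $D'$. On the directed
ring with $D'+1$ nodes, equal initial states and no drops, we have $K_c=K=1$
and $R=D'$, so (a) applies.

We need a lemma, which we state in a form that also covers partial feedback.
Suppose that only the links in a set $\cF\subseteq\cE$ have error-free
feedback. Data packets, and any feedback on the other links, are called
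\emph{lossy messages} and may be dropped arbitrarily. Let $\dist_\cF$ be the
distance in $(\cV,\cF)$, and put
\[
R_\cF=\min_j\max_i\dist_\cF(i,j)\in\{1,2,\dots,\infty\}.
\]

\begin{lemma}\label{lem:erase}
Suppose that a run of a safe algorithm stops at time $T<\infty$. Then
$T\ge R_\cF$. The run with the same initial states and random symbols, in which
additionally all lossy messages of steps $k\ge T-R_\cF$ are dropped, also stops
at time $T$.
\end{lemma}

\begin{proof}
Drop these messages one at a time, starting with the latest. Consider the
removal of a message received by $j$ in step $k$, where $T-R_\cF\le k<T$. At
time $k+1$ only the memory of $j$ has changed. No lossy message is delivered in
later steps, so the change spreads only backwards along $\cF$, by one link per
step. By time $T$ it is confined to nodes $i$ with
$\dist_\cF(i,j)\le T-k-1<R_\cF$. Some node is therefore unaffected and still
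stops at time $T$. By safety, all nodes do.

If $T<R_\cF$, the resulting run delivers no lossy message at all. Raise the
initial state of one node $j$ above $M$. A node $i$ with
$\dist_\cF(i,j)\ge R_\cF$ is unaffected up to time $T$ and still outputs $M$.
This contradicts safety.
\end{proof}

We also use covers. An \emph{$r$-fold cover} of a network has nodes $(j,a)$
with $j\in\cV$ and $a\in\mathbb{Z}_r$. Each link $i\to j$ is replaced by the
links $(i,a)\to(j,\pi(a))$, for some permutation $\pi$ that depends on the
link. Port numbers, feedback channels, initial states, drops and random symbols
are copied from the original. By induction on time, an anonymous algorithm
keeps each $(j,a)$ in the same condition as $j$, and so stops at the same time
on both networks. Applied to flooding, the same induction shows that each copy
of a link saturates at the same time as the original.

\begin{proof}[Proof of Theorem~\ref{th:lower}]
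Part~1 defines the exceptional values, Part~2 proves (a), and Part~3 deduces
(b) and (c).

\emph{Part 1.} Fix $S$ and the initial states outside $S$. A \emph{scenario}
consists of a finite horizon together with a loss pattern and random symbols up
to that horizon. There are countably many scenarios. In a given scenario, each
admissible value of $M$ determines a \emph{transcript}, the list of all
feedback messages up to the horizon. (A node that has stopped sends the empty
string.) There are countably many transcripts. Call $M$ \emph{exceptional} if,
in some scenario, it is the largest value that produces its transcript. Only
countably many values are exceptional. For any other $M$ and any scenario,
there is an $M'>M$ with the same transcript.

\emph{Part 2.} Let $M$ be non-exceptional, and suppose that a run with pattern
$w$ stops at a finite time $T<K_c+R$. Put $t=T-R$, and let $w'$ be $w$ with all
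packets of steps $k\ge t$ dropped. By Lemma~\ref{lem:erase} with $\cF=\cE$, we
have $t\ge0$, and the run $X$ with pattern $w'$ stops at time $T$ with output
$M$. Choose $M'>M$ with the same transcript up to time $T$ in this scenario.
Let $X'$ be the run in which the nodes of $S$ start from $M'$ instead. Below,
$\tau$ and $\theta$ refer to $w$.

We first note that
\begin{equation}\label{eq:same}
\begin{array}{c}
\text{if $k\le T$ and $k<\tau_i$, then node $i$ has the}\\
\text{same memory at time $k$ in $X$ and in $X'$.}
\end{array}
\end{equation}
For $k=0$ this holds because $i\notin S$. If $k+1<\tau_i$, every packet
delivered to $i$ in step $k$ comes from a node $i'$ with $k<\tau_{i'}$. By
induction that packet is the same in both runs. The feedback is the same by the
choice of $M'$. This proves \eqref{eq:same}.

Since $t<K_c$, we can split $\cV$ into nonempty sets $A$ and $B$ such that
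$A\cap S\ne\emptyset$ and every link $i\to j$ between them, in either
direction, has $\theta_{ji}>t$. If such a link delivers in step $k$ under $w'$,
then $k+1\le t<\theta_{ji}$, which forces $k<\tau_i$. By \eqref{eq:same}, all
packets delivered between $A$ and $B$ are the same in $X$ and $X'$. So is all
feedback up to time $T$.

Now give the nodes of $A$ their initial states from $X'$ and those of $B$ their
initial states from $X$. Use the pattern $w'$ and the same random symbols. By
induction on time, $A$ behaves as in $X'$ and $B$ as in $X$ up to time $T$. The
nodes of $B$ output $M$, although the maximum is $M'$. This contradiction
proves (a).

\emph{Part 3.} Let $e=(u\to v)$ be a link with $\theta_{vu}=K$. For $r\ge2$, let
$\widetilde\cG$ be the $r$-fold cover in which $e$ has the permutation
$a\mapsto a+1$ and all other links have the identity. Only copies of $e$ join
different layers $\cV\times\{a\}$, and none of them is saturated before time
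$K$. Hence
\begin{equation}\label{eq:KcK}
K_c(\widetilde\cG)\ge K.
\end{equation}

Put $\alpha=\max_i\dist(i,u)$ and $g=\dist(v,u)+1$, so that
$g\le\alpha+1\le D+1$. Shortest paths that end at $u$ or start at $v$ do not
use $e$. The shortest walk from $i$ to $j$ in $\cG$ that uses $e$ exactly
$h\ge1$ times therefore has length
\[
\ell_h(i,j)=\dist(i,u)+1+(h-1)g+\dist(v,j).
\]
Walks from $(i,a)$ to $(j,a+h)$ in $\widetilde\cG$ correspond to walks from $i$
to $j$ whose number of uses of $e$ is congruent to $h$ modulo $r$. Define
\[
R_0=\alpha+1+(r-2)g .
\]

To bound the radius, take any $(j,a)$ and a node $i$ with $\dist(i,u)=\alpha$.
The distance from $(i,a+1)$ to $(j,a)$ is $\ell_{r-1}(i,j)\ge R_0$. Thus
$R(\widetilde\cG)\ge R_0$.

To bound the diameter, note that $\ell_h(i,j)\le R_0+D$ for $1\le h\le r-1$.
This covers pairs in different layers. Now take $(i,a)$ and $(j,a)$. If some
shortest path from $i$ to $j$ avoids $e$, their distance is at most $D$.
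Otherwise $\ell_1(i,j)\le D$, and their distance is at most
$\ell_r(i,j)\le D+(r-1)g\le D+R_0$. So $\widetilde\cG$ is strongly connected,
with diameter at most $R_0+D$.

Choose the largest $r$ with $R_0+D\le D'$. It is at least $2$, because $r=2$
gives $R_0+D\le 2D+1$. By maximality,
\[
R_0\ge D'+1-D-g\ge D'-2D .
\]
The algorithm is safe on $\widetilde\cG$ and stops there at the same time $T$.
Part (a) on $\widetilde\cG$ and \eqref{eq:KcK} give $T\ge K+D'-2D$. There is
one cover for each choice of $e$, so the union of their exceptional sets is
countable and independent of $w$. This proves (b).

For (c), take $r=(D'+1)/n\ge2$ instead. Then $\widetilde\cG$ is a directed ring
with $D'+1$ nodes, whose diameter and radius both equal $D'$.
\end{proof}

\begin{remark}
Theorem~\ref{th:lower} uses the fact that states are real numbers, as they are
in \cite{rikos}. States from a small finite set could be sent over the feedback
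channels themselves. Some exceptional values must also be allowed, since
feedback alone can test whether all states equal a prescribed constant.
\end{remark}

\subsection{Necessary and Sufficient Feedback}

We now drop Assumption~\ref{as:fb}. Only the links in $\cF$ have error-free
feedback, and both ends of a link know whether it belongs to $\cF$. On the
other links, feedback is absent or subject to arbitrary drops. A \emph{root} is
a node that every node can reach along links of $\cF$. We call $\cF$
\emph{rooted} if a root exists. Equivalently, $\cF$ contains a spanning tree
directed towards its root, which takes only $n-1$ links. Let $\Delta$ be the
largest in-degree of $\cG$.

\begin{theorem}\label{th:partial}
Let Assumptions~\ref{as:sc} and \ref{as:diam} hold.
\begin{enumerate}
\item[(a)] If $\cF$ is not rooted, a safe algorithm never stops, even if the
nodes have identifiers and know the network.
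\item[(b)] There is a deterministic anonymous algorithm, with unrestricted
packet size and one feedback bit per step on $\cF$, that is safe on every
network with $\cF$ rooted. It stops whenever every link delivers infinitely
often. If every link delivers at least once in any $L$ consecutive steps, it
stops by time $4L(\Delta+1)^{D'}$.
\item[(c)] Let $D'\ge13$. There is a three-node network with $\cF$ rooted and
only one link outside $\cF$, on which every anonymous algorithm that is safe on
all the networks in (b) has
\[
T\ge 3\cdot2^{\lfloor (D'-3)/5\rfloor}-4
\]
for all initial states and loss patterns.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part 1: necessity.} If $\cF$ is not rooted, then $R_\cF=\infty$, and
Lemma~\ref{lem:erase} gives (a). This is the coordinated attack argument of
\cite{gray,halpern} applied to a network.

\emph{Part 2: sufficiency.} The nodes simulate loss-free \emph{rounds} over the
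data links, as in the synchronizer of \cite{awerbuch}. A node forms its message
for round $t$ after completing round $t-1$, and each packet contains all the
messages it has formed so far. It completes round $t$ once it has completed
round $t-1$ and holds the round-$t$ messages of all its in-neighbors. If one
node has completed round $t+D'$, then all nodes have completed round $t$, by
induction along shortest paths. If every link delivers infinitely often, all
rounds are completed. Under the last hypothesis of (b), round $t$ is completed
by time $Lt$.

\emph{Stage 1.} In the first $D'$ rounds, the nodes run max-consensus on their
states and on their in-degrees. They learn $M$ and
\[
N=(\Delta+1)^{D'}\ge1+\Delta+\dots+\Delta^{D'}\ge n .
\]
Note that $N\ge D'$.

\emph{Stage 2.} In the next $2N$ rounds, each node learns whether it is a root.
Let $f_j$ be the number of outgoing links of $j$ in $\cF$. Starting from
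$z_j(0)=1$, the nodes compute in exact rational arithmetic
\[
z_j(t+1)=\frac{z_j(t)}{1+f_j}+\sum_{i:\,(i\to j)\in\cF}\frac{z_i(t)}{1+f_i}.
\]
Then $z(t)/n$ is the distribution of a random walk on $(\cV,\cF)$ with positive
holding probabilities and a uniform start. The roots form its only closed
class, and this class is aperiodic. So $z_j(t)$ converges, and its limit is
positive if and only if $j$ is a root.

The limit can be found in finite time, following \cite{sundaram,yuan}. By the
Cayley--Hamilton theorem and $n\le N$, the sequence $z_j$ satisfies a monic
linear recurrence of order $N$. Node $j$ solves linear equations for any such
recurrence that fits $z_j(0),\dots,z_j(2N-1)$, and uses it to extend these
values. The difference between the extension and the true sequence satisfies a
monic recurrence of order $2N$, the product of the two, and vanishes for
$t<2N$. It is therefore zero. Node $j$ thus knows the rational function
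$Z_j(\zeta)=\sum_t z_j(t)\zeta^t$, and with it the limit
$\lim_{\zeta\uparrow1}(1-\zeta)Z_j(\zeta)$.

\emph{Stage 3.} A root that has completed Stage~2 \emph{fires} in the first
step from then on whose index is a multiple of $N$. To fire is to send $1$ on
the feedback channels of all incoming links in $\cF$; until then a node sends
$0$. A node that receives a $1$ fires in the next step. A node that first
fires or receives a $1$ in step $k$ stops, with output $M$, at the least
multiple of $N$ greater than $k$.

Let $aN$ be the first step in which any node fires. That node is a root and has
completed round $D'+2N$. All nodes have therefore completed round $2N\ge D'$
and know $M$ and $N$. Each has a path of at most $N-1$ links of $\cF$ to this
root, so each fires or receives a $1$ in one of the steps
$aN,\dots,aN+N-2$. All nodes stop at time $(a+1)N$. If every link delivers
infinitely often, some root does fire. Under the last hypothesis of (b),
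Stage~2 ends by time $3LN$, so $(a+1)N\le4LN$.

\emph{Part 3: exponential time.} Take nodes $1,2,3$, let $\cF$ be the ring
$1\to2\to3\to1$, and add the link $2\to1$ without feedback. Put
$h=\lfloor(D'-3)/5\rfloor$ and $r=2^h-1$. Consider the $r$-fold cover with
links
\begin{align*}
(1,a)&\to(2,a), & (2,a)&\to(3,a),\\
(3,a)&\to(1,a+1), & (2,a)&\to(1,2a).
\end{align*}
Doubling is a permutation because $r$ is odd. The copies of the links of $\cF$
form one directed ring of length $3r$. They are therefore rooted, with
$R_\cF=3r-1$.

From $(1,a)$, two links lead to $(1,2a)$ and three to $(1,a+1)$. Performing $h$
doublings, each optionally followed by an increment, leads from $a$ to
$2^ha+\beta\equiv a+\beta \pmod r$ for any $0\le\beta<2^h$. This uses at most
$5h$ links. Every node reaches a copy of node $1$ within one link, and is
reached from such a copy within two. The cover thus has diameter at most
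$5h+3\le D'$, and the algorithm is safe on it. The stopping times on the two
networks agree, so Lemma~\ref{lem:erase} gives $T\ge3r-1=3\cdot2^h-4$.
\end{proof}

\begin{remark}
The exponential cost comes from knowing only the diameter. If the nodes are
given a bound $N\ge n$, they can run Stage~1 for $N$ rounds and use this $N$
throughout. The same proof then gives termination by time $4LN$.
\end{remark}

\section{Application: Networks with Random Packet Drops}\label{sec:app}

We return to Assumptions~\ref{as:fb}--\ref{as:diam} and to the random model
used for sensor networks in \cite{rikos}. Drops are independent across links
and steps, and each has probability at most $q$, where $0<q<1$. The nodes do
not know $q$.

\begin{prop}\label{pr:random}
In either mode, and for every $\varepsilon\in(0,1)$, \PMaC{} satisfies
\begin{equation}\label{eq:tail}
k_{\mathrm{terminal}}\le D'+6+
\Bigl\lceil\frac{2\,(D+\ln(m/\varepsilon))}{1-q}\Bigr\rceil
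\end{equation}
with probability at least $1-\varepsilon$, and
\begin{equation}\label{eq:mean}
\mathrm{E}[k_{\mathrm{terminal}}]\le D'+7+\frac{2\,(D+1+\ln m)}{1-q}.
\end{equation}
If $T$ is the stopping time of any algorithm as in Theorem~\ref{th:lower}(a),
then for generic initial states
\begin{equation}\label{eq:gap}
\mathrm{E}[k_{\mathrm{terminal}}]\le
\mathrm{E}[T]+D'-R+7+\frac{1+\ln m}{\ln(1/q)} .
\end{equation}
\end{prop}

\begin{proof}
Put $p=1-q$. For a link $i\to j$, take a shortest path from $S$ to $i$ followed
by that link. This walk has at most $D+1$ links. Move a token along it,
advancing whenever the next link delivers. The token finishes no earlier than
$\theta_{ji}$, and in each step it advances with conditional probability at
least $p$. If $Y$ is binomial with parameters $t$ and $p$, Markov's inequality
gives
\[
\Pr\{\theta_{ji}>t\}\le\Pr\{Y\le D\}\le2^D\,\mathrm{E}[2^{-Y}]
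\le e^{D-pt/2}.
\]
Hence $\Pr\{K>t\}\le me^{D-pt/2}$, and Theorem~\ref{th:upper} gives
\eqref{eq:tail}. For $C\ge1$ and $\lambda>0$, comparison with an integral gives
\begin{equation}\label{eq:sum}
\sum_{t\ge0}\min(1,Ce^{-\lambda t})\le1+\frac{1+\ln C}{\lambda}.
\end{equation}
Taking $C=me^D$ and $\lambda=p/2$ yields \eqref{eq:mean}.

For \eqref{eq:gap}, let $\tau=\max_j\tau_j$. No link at node $j$ is saturated
before time $\tau_j$, so $\tau\le K_c$. The event $\{\tau=k\}$ depends only on
the steps before $k$, and from time $\tau$ on any delivery saturates its link.
Thus $\Pr\{K-\tau>t\}\le mq^t$. By \eqref{eq:sum},
\[
\mathrm{E}[K]\le\mathrm{E}[K_c]+1+\frac{1+\ln m}{\ln(1/q)} .
\]
Combine this with $k_{\mathrm{terminal}}\le K+D'+6$ and $T\ge K_c+R$.
\end{proof}

Inequality \eqref{eq:gap} holds for every $D'\ge D$, and against algorithms
designed for the particular network. For example, on a vertex-transitive
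digraph with $D'=D$ we have $R=D'$. For fixed $q$, \PMaC{} is then within
$O(\log m)$ expected steps of any such algorithm.

\subsection*{Comparison with Existing Literature}

Algorithm~1 of \cite{rikos} clears its reception marks in every cycle of $2D'$
steps. It stops only if all $m$ links deliver during the first $D'$ steps of a
single cycle. If all drop probabilities equal $q$, its expected stopping time
is therefore at least
\[
2D'\,(1-q^{D'})^{-m}\ \ge\ 2D'\exp\bigl(mq^{D'}\bigr).
\]
For $m=100$, $D=D'=4$ and $q=0.7$, the left side exceeds $10^{12}$, whereas
\eqref{eq:mean} is below $76$. This estimate concerns \DMaC{} as stated in
\cite{rikos}; the simulations reported there end much sooner than that stopping
rule allows. In addition, \DMaC{} never stops if two links take turns being
unavailable for a whole cycle, while \PMaC{} stops whenever $K$ is finite.

The analyses \cite{golfar,stich} describe the unobserved time $\tau$. The proof
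of Proposition~\ref{pr:random} shows that certifying the result and stopping
together costs at most $D'+7+(1+\ln m)/\ln(1/q)$ further steps in expectation.
Counters in the style of \cite{ssp} could also be placed in the data packets,
with no feedback at all. By Theorem~\ref{th:partial}(a), however, no such rule
can make the nodes stop together without error.

\section{Conclusions}\label{sec:concl}

With error-free feedback on every link, max-consensus can be terminated
simultaneously at time $K+D'$ using two feedback bits, and at most six steps
later using one. For $D'\ge2D+1$ and generic real states, the time $K+D'$ is
within $2D$ steps of optimal among safe anonymous algorithms, on every network
and loss pattern. Solvability itself requires exactly that the links with
error-free feedback be rooted.

Several questions remain. For $D\le D'\le2D$ we have proved only the weaker
bound of Theorem~\ref{th:lower}(a). We do not know whether the six extra steps
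of the one-bit mode can be removed. Our lower bounds do not cover algorithms
that may err with small probability, or states from a finite set. It would also
be useful to obtain Theorem~\ref{th:partial}(b) with short packets.

\end{document}
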